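\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}

\title{Momentum without Random Scaling:\\ Width-independent Rates for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks are trained by stochastic gradient descent with momentum (SGDM), but the dimension-free guarantees for general non-smooth non-convex losses require randomizing the point at which each gradient is taken. We analyze the unmodified algorithm. On networks of any fixed depth, SGDM with constant hyperparameters and ordinary backpropagation finds a $(\delta,\epsilon)$-Goldstein stationary point in $\tilde O(\delta^{-1}\epsilon^{-4})$ iterations. The bound depends on operator norms of the layers, and not on the width, the number of parameters or the size of the data set. The exponent is exact: for every learning rate and momentum constant there is a network with three ReLU layers that requires $\tilde\Omega(\delta^{-1}\epsilon^{-4})$ iterations, even without noise. Randomly scaled SGDM needs only $O(\delta^{-1}\epsilon^{-3})$, so on wide networks random scaling saves one factor of $1/\epsilon$ in the worst case. The main tool is a deterministic, width-independent chain rule for backpropagation along discrete trajectories.
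\end{abstract}

\section{Introduction}

Training a neural network means solving
\[
\min_{x\in\RR^d}F(x)=\E_\xi[f(x,\xi)],
\]
where $x$ collects the parameters and $\xi$ is a data point. With ReLU activations, $F$ is neither smooth nor convex. Since $d$ can be enormous, a useful iteration bound should not grow with the width of the network.

For Lipschitz objectives, the standard target is a $(\delta,\epsilon)$-Goldstein stationary point \citep{goldstein,zhang2020}. The online-to-non-convex conversion of \citet{cmo} finds one with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients, which is optimal. Exact gradients do not improve this rate for zero-respecting algorithms \citep{kornowskiA}. \citet{zc} brought the theory close to practice. They showed that SGDM attains the optimal rate for a relaxed version of the criterion once each update is multiplied by an independent exponential random variable. The same device appears in later analyses of Adam \citep{ahn,liu}.

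Practitioners do not use this multiplier, and in the experiments of \citet{zc} it made little difference. For general Lipschitz functions, however, randomization cannot be removed. Deterministic algorithms have no dimension-free guarantee \citep{jordan,tian}, and in fact need exponentially many queries in the dimension \citep{kornowskiB,ding}. An analysis of plain SGDM must therefore use some property of neural networks.

Several properties have been tried. Weak convexity gives rates without randomized queries \citep{davis2019,mai,ji}, but it already fails for $x\mapsto-\max\{x,0\}$. Tameness gives asymptotic convergence \citep{davis2020,bolte}, and rates in terms of a stratification of the objective \citep{chzhen}. Overparameterization gives global convergence when the width is large relative to the data set \citep{allenzhu}. \citet{jordan} obtain a deterministic method by smoothing the activations inside the network. Closest to our goal, \citet{kong} give a deterministic line-search method for differences of convex functions. Its complexity is proportional to a modulus that measures the total concavity of the objective along a segment. We will see that this modulus grows with the width, already for two ReLU layers with bounded operator norms.

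This leaves two questions. Does the algorithm used in practice have a width-independent guarantee on deep ReLU networks? If so, what does random scaling gain?

\subsection{Our Contribution}

We answer both questions up to logarithmic factors. Let $G$ and $H$ be the Lipschitz and smoothness bounds that the chain rule would assign to the loss if the ReLUs contributed nothing. Let $F^*$ bound the initial suboptimality, and suppose $F^*\ge G\delta$.

\begin{itemize}
\item We prove a chain rule along discrete trajectories (Theorem~\ref{thm:chain}). If a sequence of points turns slowly, then the backpropagated gradients predict the changes in the loss along it. The error does not depend on the width.

\item We show that unmodified SGDM finds a $(\delta,\epsilon)$-stationary point of a network of any fixed depth within
\[
\tilde O\!\left(\frac{F^*G^2\,(H+G/\delta)}{\epsilon^4}\right)
\]
iterations (Theorem~\ref{thm:upper}). This is the classical smooth rate, with all of the ReLUs together adding $G/\delta$ to the smoothness constant. To our knowledge it is the first width-independent rate for plain SGDM on general deep ReLU networks. For fully connected networks it yields a polynomial bound with no assumption on the trajectory (Corollary~\ref{cor:mlp}).

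\item We prove a lower bound of $\tilde\Omega(F^*G^3\delta^{-1}\epsilon^{-4})$ for every constant learning rate and momentum (Theorem~\ref{thm:lower}). It matches the upper bound when $H\le G/\delta$, and it separates SGDM from its randomly scaled version.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations}
Vectors carry the Euclidean norm and linear maps carry the operator norm. We write $B(x,r)$ for the closed ball and $[s]_+=\max\{s,0\}$. The notation $O_L$ hides constants that depend only on the depth $L$. The notations $\tilde O$ and $\tilde\Omega$ also hide powers of $\log(G/\epsilon)$.

\paragraph{Networks}
A \emph{ReLU layer} $\sigma$ applies $[\cdot]_+$ to some subset of the coordinates and leaves the others unchanged. Its formal Jacobian $D\sigma(u)$ is diagonal, with entry $0$ at the rectified coordinates where $u_i\le0$ and entry $1$ elsewhere.

\begin{definition}\label{def:net}
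Let $L\ge1$. An \emph{$(L,G,H)$-network} on $\X\subseteq\RR^d$ is a real-valued composition
\[
f=\Phi_L\circ\sigma_L\circ\Phi_{L-1}\circ\cdots\circ\sigma_1\circ\Phi_0
\]
of ReLU layers $\sigma_l$ and $C^1$ maps $\Phi_l$ between Euclidean spaces of arbitrary dimensions, subject to the following bounds. On a convex set containing every input that $\Phi_l$ receives for $x\in\X$, the Jacobian $D\Phi_l$ has norm at most $\lambda_l>0$ and is $\mu_l$-Lipschitz, where
\[
\lambda_0\cdots\lambda_L\le G,\qquad
\sum_{l=0}^L(\lambda_0\cdots\lambda_{l-1})^2\,\mu_l\,\lambda_{l+1}\cdots\lambda_L\le H .
\]
We write $\nabla f(x)$ for the output of backpropagation, that is, the transposed product of the Jacobians and formal Jacobians of the layers.
\end{definition}

Weights can be carried through the layers in unrectified coordinates, so the definition allows all layers to be trained. It also accommodates weight sharing, residual connections and max pooling. The basic example is the following.

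\begin{proposition}\label{prop:mlp}
Let $x=(W_1,\dots,W_{L+1})$, viewed as one Euclidean vector, and let
\[
f(x)=\ell\bigl(W_{L+1}[W_L\cdots[W_1a]_+\cdots]_+\bigr),
\]
where $\|a\|\le1$, and both $\ell$ and $\nabla\ell$ are $1$-Lipschitz. For $s\ge1$, the function $f$ is an $(L,G,G^2)$-network on $\{x:\max_l\|W_l\|\le s\}$ with $G=(2s)^{L+1}$, whatever the sizes of the matrices.
\end{proposition}

\paragraph{Stochastic Optimization}
We study SGDM with a learning rate $\eta>0$ and a momentum constant $\beta=1-\alpha\in[0,1)$. It starts from $x_0$ and $m_0=0$, and for $t\ge1$ sets
\begin{equation}\label{eq:sgdm}
x_t=x_{t-1}-\eta\,m_{t-1},\qquad m_t=\beta m_{t-1}+\alpha g_t,
\end{equation}
where $g_t$ is a stochastic gradient at $x_t$.

\begin{assumption}\label{as:main}
Each $f(\cdot,\xi)$ is an $(L,G,H)$-network on $\X$, and the expectations $F(x)=\E_\xi f(x,\xi)$ and $\nabla F(x):=\E_\xi\nabla f(x,\xi)$ are well defined. We have $x_0\in\X$ and $F(x_0)-\inf_\X F\le F^*$. Whenever $x_t\in\X$, the vector $g_t$ has norm at most $G$ and has conditional mean $\nabla F(x_t)$ given the past.
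\end{assumption}

The last condition holds for a fresh sample, a fresh minibatch, or the full batch.

\subsection{Non-smooth Optimization}

\begin{definition}\label{def:stat}
A point $x$ is \emph{$(\delta,\epsilon)$-stationary} if there is a finitely supported random vector $y\in B(x,\delta)$ with $\|\E\nabla F(y)\|\le\epsilon$. It is \emph{centered} if $y$ can be chosen with $\E y=x$.
\end{definition}

This is Goldstein stationarity for the gradients that backpropagation returns. These agree with the true gradient almost everywhere, but at exceptional points they need not be Clarke subgradients \citep{bolte}. The certificates in our upper bound are supported on iterates. They are classical Goldstein certificates whenever $\nabla F$ is a Clarke subgradient at those iterates. Our lower bound holds under both conventions.

\citet{zc} call $x$ a $(c,\epsilon)$-stationary point if the infimum of $\|\E\nabla F(y)\|+c\,\E\|y-x\|^2$ over $y$ with $\E y=x$ is at most $\epsilon$. A centered stationary point with $\delta=\sqrt{\epsilon/c}$ is thus $(c,2\epsilon)$-stationary in their sense.

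\subsection{Random Scaling}

A descent analysis has to control the linearization error
\begin{equation}\label{eq:r}
r_t=f(x_t)-f(x_{t-1})-\langle\nabla f(x_t),\Delta_t\rangle,\qquad \Delta_t=x_t-x_{t-1}.
\end{equation}
For non-smooth $f$ this can be of order $G\|\Delta_t\|$, however short the step. \citet[Lemma~3.1]{zc} avoid the error through the identity
\begin{equation}\label{eq:exp}
\E_s[f(x+s\Delta)-f(x)]=\E_s\langle\nabla f(x+s\Delta),\Delta\rangle,\qquad s\sim\mathrm{Exp}(1).
\end{equation}
It holds whenever $\nabla f$ is bounded and satisfies the fundamental theorem of calculus along lines. We will replace \eqref{eq:exp} by a deterministic bound on $\sum_t r_t^2$.

\subsection{Paper Organization}

Section~\ref{sec:chain} presents the chain rule, Section~\ref{sec:sgdm} applies it to SGDM, and Section~\ref{sec:lower} gives the lower bound. Complete proofs are in the appendices.

\section{A Chain Rule along Discrete Trajectories}\label{sec:chain}

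\paragraph{The Obstacle}
One could try to charge $r_t$ to the kinks of $f$ that the trajectory crosses. Their total size is controlled if $f$ is a difference of two convex functions with small Lipschitz constants. The next lemma shows that bounded operator norms give no such control. We identify $\RR^2$ with $\CC$.

\begin{lemma}\label{lem:saw}
Let $M\ge4$ be a power of two and let $\omega=\pi/M$. The sawtooth
\[
Z_M(re^{\ii\theta})=r\sin\bigl(\omega-\operatorname{dist}(\theta+\omega/2,\,2\omega\ZZ)\bigr)
\]
is a $(2,12\sqrt M,0)$-network of width $O(M)$. For $r>0$ and $\theta\in2\omega\ZZ$, it is differentiable at $re^{\ii\theta}$, and backpropagation returns its gradient $(\sin\frac\omega2-\ii\cos\frac\omega2)e^{\ii\theta}$. If $M\ge8$ and both $q$ and $Z_M+q$ are convex, then the Lipschitz constant of $q$ is at least $M/16$.
\end{lemma}

Thus a $(2,1,0)$-network of width $O(M)$ may need a convex correction with Lipschitz constant $\Omega(\sqrt M)$.

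\paragraph{Half a Derivative}
We track a weaker kind of regularity: the velocity of each hidden layer has almost half a derivative in time, in mean square. Since this is a Euclidean notion, a weight matrix changes it by at most its operator norm. It is also preserved by ReLU. The latter fact is a discrete form of a theorem of \citet{bourdaud} and \citet{oswald}, who showed that $u\mapsto|u|$ is bounded on the Besov spaces $B^s_{p,q}$ for $0<s<1+1/p$. We give a direct proof that keeps track of the logarithmic loss at the endpoint $p=2$, $s=3/2$.

\paragraph{Counting Sign Changes}
Suppose a neuron changes sign across a dyadic time interval, and consider the parent interval. If the neuron also changes sign across the parent, then only one of the two halves is responsible. If it does not, then the neuron has reversed direction, which shows up in a second difference. Applying this alternative at every scale bounds the squared increments at all sign changes.

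\subsection{The Error Bound}

For a path $x_0,\dots,x_T$, define
\[
V_1=\Bigl(\sum_{t=1}^T\|\Delta_t\|^2\Bigr)^{1/2},\qquad
V_2=\Bigl(\sum_{t=1}^{T-1}\|\Delta_{t+1}-\Delta_t\|^2\Bigr)^{1/2},\qquad
V_\infty=\max_{t\le T}\|\Delta_t\|.
\]

\begin{theorem}\label{thm:chain}
Let $f$ be an $(L,G,H)$-network on $\X$. Let $n=2^K$ with $K\ge1$, and let $x_0,\dots,x_T\in\X$ be any path with $T$ a multiple of $n$. Then the errors \eqref{eq:r} satisfy
\[
\Bigl(\sum_{t=1}^Tr_t^2\Bigr)^{1/2}\le3B_K\left(\frac{GV_1}{\sqrt n}+2G\sqrt n\,V_2+H\sqrt n\,V_\infty V_1\right),
\qquad B_K=\binom{K+L}{L-1}.
\]
\end{theorem}

Note that $B_K\le(K+2)^{L-1}$. For $H=0$ and $n\approx V_1/V_2$, the bound is about $G\sqrt{V_1V_2}$, compared with the trivial $2GV_1$. The relative error is therefore the square root of the rate at which the path turns. Momentum makes this rate small.

\section{Convergence of Unmodified SGDM}\label{sec:sgdm}

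Fix $\delta>0$ and $0<\epsilon\le G$, and put $\kappa=10^{-6}$. We make no attempt to optimize constants. Let $K\ge1$ be the least integer with $2^K\ge(GB_K/(\kappa\epsilon))^2$, and set
\begin{equation}\label{eq:par}
n=2^K,\qquad Q=\Bigl\lceil\frac{nG}{\epsilon}\Bigr\rceil,\qquad \alpha=\frac1Q,\qquad
\eta=\frac1{n(H+G/\delta)},\qquad N=\Bigl\lceil\frac{F^*+2G\delta}{\kappa\eta\epsilon^2}\Bigr\rceil .
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:main}, run \eqref{eq:sgdm} for $N$ steps with the parameters \eqref{eq:par}. Draw $j$ uniformly from $\{0,\dots,N-Q-1\}$. With probability at least $0.95$, either some iterate leaves $\X$, or all of $x_{j+1},\dots,x_{j+Q}$ are $(\delta,\epsilon)$-stationary and their average is a centered $(\delta,\epsilon)$-stationary point. The number of iterations is
\[
N=O_L\!\left(\frac{(F^*+G\delta)\,G^2\,(H+G/\delta)}{\epsilon^4}\,\log^{2L-2}\frac{2G}\epsilon\right).
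\]
Moreover, there is an absolute constant $C_0$ such that the probability of leaving $\X$ is at most $0.05$ whenever $\X\supseteq B(x_0,C_0(F^*+G\delta)/\epsilon)$.
\end{theorem}

The proof also shows that $n\le C_\zeta^L(G/\epsilon)^{2+\zeta}$ for every $\zeta>0$, which makes the dependence on depth explicit. With full-batch gradients the trajectory is deterministic, and the only randomness is the choice of $j$. Taking $\delta=\sqrt{\epsilon/c}$ gives the rate $\tilde O(c^{1/2}\epsilon^{-9/2}+H\epsilon^{-4})$ for the criterion of \citet{zc}.

\paragraph{Fully Connected Networks}
Training losses are not globally Lipschitz in the weights. The last part of Theorem~\ref{thm:upper} lets us dispense with any such hypothesis, at the price of a larger polynomial.

\begin{corollary}\label{cor:mlp}
Let each $f(\cdot,\xi)$ be as in Proposition~\ref{prop:mlp} with $\ell\ge0$, where $a$ and $\ell$ may depend on $\xi$. Suppose the initial weight matrices have operator norm at most $s_0\ge1$, and $F(x_0)\le F^*$. For $\delta,\epsilon\le1$, SGDM with suitable constant hyperparameters finds a $(\delta,\epsilon)$-stationary point with probability at least $0.9$ within
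\[
\delta^{-1}\bigl(2(s_0+F^*)/\epsilon\bigr)^{O(L)}
\]
iterations. Neither this bound nor the hyperparameters depend on the widths.
\end{corollary}

\paragraph{Comparison with Random Scaling}
For reference, we restate the guarantee of \citet{zc} in our criterion.

\begin{proposition}\label{prop:random}
Let Assumption~\ref{as:main} hold with $\X=\RR^d$, and multiply each step in \eqref{eq:sgdm} by an independent $\mathrm{Exp}(1)$ variable. For suitable $\eta,\beta,Q$, the stationarity conclusion of Theorem~\ref{thm:upper} holds with $N=O((F^*+G\delta)G^2\delta^{-1}\epsilon^{-3})$.
\end{proposition}

The two tunings differ. Random scaling uses $1-\beta\approx(\epsilon/G)^2$, whereas \eqref{eq:par} uses $1-\beta\approx(\epsilon/G)^3$.

\section{Lower Bounds for SGDM}\label{sec:lower}

The extra factor of $G/\epsilon$ is a property of the algorithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ such that the following holds. Let $0<\epsilon\le c_*G$, $\delta>0$ and $F^*\ge G\delta$. For every $\eta>0$ and $\beta\in[0,1)$, there are a $(3,G,0)$-network $F$ on $\RR^d$, with $d=O(\log(G/\epsilon))$, and a point $x_0$ with $F(x_0)-\inf F\le F^*$, such that \eqref{eq:sgdm} with exact gradients has no $(\delta,\epsilon)$-stationary iterate $x_t$ for
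\[
t\le\frac{c_*\,F^*G^3}{\delta\,\epsilon^4\log^2(G/\epsilon)}.
\]
The same is true when Definition~\ref{def:stat} is stated with Clarke subgradients.
\end{theorem}

After doubling $\delta$, the theorem also covers any output within distance $\delta$ of an iterate. This includes every output whose certificate is supported on the trajectory.

For $\eta$ below roughly $\delta\epsilon^2/G^3$, the algorithm is too slow on a linear function. For larger $\eta$ we trap it forever on a periodic orbit. The orbit is a product of circles, each half as large as the previous one and traversed at twice the frequency. The largest circle has radius much greater than $\delta$, and the gradient along it prevents stationarity.

To keep the orbit going, something must replace the energy that SGDM dissipates. We place the sawtooth of Lemma~\ref{lem:saw} on the smallest circle, so that every iterate lands on a descending tooth. Coupling terms then act as gears and pass this force to the larger circles. A network can afford $M$ teeth of slope about $G/\sqrt M$, which is the same square root as in Theorem~\ref{thm:chain}.

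Cycles have been used to show that the heavy-ball method can fail on smooth convex functions \citep{lessard}. We borrow the idea of cycling over roots of unity from \citet{goujaud}.

\section{Conclusion}

Plain SGDM has a width-independent convergence rate on deep ReLU networks. For fixed $L\ge3$ and $H\le G/\delta$, its worst-case complexity under the best constant hyperparameters is $\tilde\Theta(F^*G^3\delta^{-1}\epsilon^{-4})$. Random scaling is not needed for convergence on this class, but it improves the worst case by a factor of $G/\epsilon$, up to logarithms.

Some limitations remain. The constant $G$ is a product of layer norms and can far exceed the true Lipschitz constant. We have not determined the optimal dependence on depth. The lower bound concerns constant hyperparameters, and its network is constructed for them, with the input as the optimization variable. It is open whether some other deterministic method attains $O(\delta^{-1}\epsilon^{-3})$ uniformly in the width.

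\appendix

\section{Proofs in Section \ref{sec:pre}}

\subsection{Proof of Proposition \ref{prop:mlp}}

Let $\X=\{x:\max_l\|W_l\|\le s\}$ and define
\[
\Phi_0(x)=(x,W_1a/s),\qquad \Phi_l(x,y)=(x,W_{l+1}y/s)\quad(0<l<L),\qquad \Phi_L(x,y)=\ell(s^LW_{L+1}y).
\]
Let each $\sigma_l$ rectify the $y$-coordinates. By positive homogeneity the composition is $f$, and every intermediate state lies in the convex set $\X\times B(0,1)$.

On this set, the Jacobian of $(x,y)\mapsto W_{l+1}y/s$ has norm at most $\sqrt2$ and is $1$-Lipschitz. We may therefore take $\lambda_l=2$ and $\mu_l=1$ for $l<L$, together with $\lambda_L=2s^{L+1}$ and $\mu_L=3s^{2L+2}$. The product of the $\lambda_l$ is $(2s)^{L+1}=G$. The sum in Definition~\ref{def:net} is
\[
\sum_{l<L}4^l2^{L-l}s^{L+1}+3\cdot4^Ls^{2L+2}\le4^{L+1}s^{2L+2}=G^2.\tag*{\qed}
\]

\subsection{Normalization}\label{app:norm}

Put $\Lambda_l=\lambda_0\cdots\lambda_l$ and $\Lambda_{-1}=1$. Replace each $\Phi_l$ by $y\mapsto\Phi_l(\Lambda_{l-1}y)/\Lambda_l$. Positive scalings commute with ReLU layers and preserve their formal Jacobians, so this divides both $f$ and $\nabla f$ by $\Lambda_L\le G$. The new maps are $1$-Lipschitz. Their Jacobians are $h_l$-Lipschitz with $h_l=\mu_l\Lambda_{l-1}^2/\Lambda_l$, and $\Lambda_L\sum_lh_l\le H$. We call the resulting network \emph{normalized}.

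\section{Proofs in Section \ref{sec:chain}}

\subsection{Proof of Lemma \ref{lem:saw}}

Let $\phi_k=(k-\frac12)\omega$ and $z=re^{\ii\theta}$. The first layer computes
\[
y_k=[\operatorname{Im}(ze^{-\ii\phi_k})]_+=r[\sin(\theta-\phi_k)]_+,\qquad k=-1,\dots,M-1.
\]
Its matrix has $M+1$ unit rows, so its norm is at most $\sqrt{2M}$. Using $\sin(a+\omega)+\sin(a-\omega)=2\cos\omega\sin a$ and checking signs, we get
\[
\hat y_k:=y_{k-1}-2\cos\omega\;y_k+y_{k+1}=r\sin\bigl([\omega-\operatorname{dist}(\theta-\phi_k,\pi\ZZ)]_+\bigr).
\]
Let $\hat y=(\hat y_0,\hat y_2,\dots,\hat y_{M-2})\in\RR^{M/2}$. This vector is nonnegative, has at most one nonzero entry, and its entries sum to $Z_M(z)$.

Let $O$ be an orthogonal Hadamard matrix of order $M/2$, with entries $\pm\sqrt{2/M}$. Then
\[
Z_M(z)=\sqrt{2/M}\,\sum_i\bigl([(O\hat y)_i]_++[-(O\hat y)_i]_+\bigr).
\]
The map $y\mapsto(O\hat y,-O\hat y)$ has norm at most $4\sqrt2$, and the readout has norm $\sqrt2$. The product of the three norms is at most $8\sqrt{2M}\le12\sqrt M$.

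For $r>0$ and $\theta\in2\omega\ZZ$, no preactivation vanishes, so backpropagation returns the true gradient. Near such a point, $Z_M(re^{\ii(\theta+\theta')})=r\sin(\omega/2-\theta')$. This gives the stated formula.

Finally let $M\ge8$. The function $s\mapsto Z_M(1+\ii s)$ on $(0,1)$ passes $M/8$ peaks of the sawtooth. At a peak with angle $\theta\le\pi/4$, its slope drops by $2\cos\omega\cos\theta\ge1$. The slope of $q$ along this segment must therefore increase by at least $M/8$ in total. Hence the Lipschitz constant of $q$ is at least $M/16$. \qed

\subsection{Proof of Theorem \ref{thm:chain}}

For $0\le k\le K$, let $\mathcal I_k$ be the set of intervals $[j2^k,(j+1)2^k]\subseteq[0,T]$ with $j$ an integer. For $k\ge1$, an interval $I=[a,b]\in\mathcal I_k$ has an integer midpoint $m$ and two halves $I^-,I^+$. Given a sequence $u=(u_0,\dots,u_T)$ in a Euclidean space, write
\[
d_Iu=u_b-u_a,\qquad e_Iu=u_a-2u_m+u_b=d_{I^+}u-d_{I^-}u .
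\]
Say that coordinate $i$ \emph{crosses} on $I$ if exactly one of $u_{a,i}$ and $u_{b,i}$ is positive. Define nonnegative numbers by
\[
D(u)^2=\sum_{I\in\mathcal I_K}\|d_Iu\|^2,\qquad
E_k(u)^2=\sum_{I\in\mathcal I_k}\|e_Iu\|^2,\qquad
X_k(u)^2=\sum_{I\in\mathcal I_k}\ \sum_{i\text{ crosses on }I}(d_Iu)_i^2 .
\]
The quantity that we propagate through the network is
\[
P_k(u)=2^{-K}D(u)+\sum_{j=k+1}^K2^{-j}E_j(u),\qquad 0\le k\le K.
\]
The proof uses three lemmas. The first bounds the crossings.

\begin{lemma}\label{lem:cross}
For $0\le k\le K$, we have $2^{-k}X_k(u)\le2P_k(u)$.
\end{lemma}
\begin{proof}
Fix $j\ge1$, an interval $I\in\mathcal I_j$ and one coordinate. Write $d,d^\pm,e$ for that coordinate of $d_Iu$, $d_{I^\pm}u$ and $e_Iu$. Let $\chi$ be the Euclidean norm of the increments over those halves on which the coordinate crosses.

If the coordinate crosses on $I$, then it crosses on exactly one half. Since $d^\pm=(d\pm e)/2$, we get $\chi\le(|d|+|e|)/2$. Otherwise it crosses on neither half or on both. In the first case $\chi=0$. In the second, $d^+$ and $d^-$ have opposite signs, so $\chi\le|d^+|+|d^-|=|e|$.

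In all cases $\chi\le\frac12|d|\,\mathbf 1\{\text{crosses on }I\}+|e|$. Minkowski's inequality over intervals and coordinates gives
\[
X_{j-1}(u)\le\tfrac12X_j(u)+E_j(u).
\]
Multiply by $2^{-(j-1)}$, sum over $j=k+1,\dots,K$, and use $X_K(u)\le D(u)$.
\end{proof}

\begin{lemma}\label{lem:relu}
For a ReLU layer $\sigma$ and $0\le k\le K$, we have $P_k(\sigma(u))\le\sum_{j=k}^KP_j(u)$.
\end{lemma}
\begin{proof}
For real numbers $p,p',p''$,
\[
[p]_+-2[p']_++[p'']_+=\bigl([p]_++[p'']_+-[p+p'']_+\bigr)+\bigl([p+p'']_+-[2p']_+\bigr).
\]
The first bracket vanishes unless exactly one of $p,p''$ is positive. In that case it equals $\min\{|p|,|p''|\}\le|p''-p|/2$. The second bracket has absolute value at most $|p-2p'+p''|$. Unrectified coordinates keep their second differences. Hence $E_j(\sigma(u))\le E_j(u)+\frac12X_j(u)$, and Lemma~\ref{lem:cross} gives
\[
2^{-j}E_j(\sigma(u))\le2^{-j}E_j(u)+P_j(u).
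\]
Sum over $j>k$ and use $D(\sigma(u))\le D(u)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For $0\le k\le K$, the following hold.
\begin{enumerate}
\item[(i)] $P_k(x)\le V_1/\sqrt n+2\sqrt n\,V_2$.
\item[(ii)] Let $y$ be a sequence with $\|y_t-y_{t-1}\|\le\|\Delta_t\|$ for all $t$. Let $\Phi$ be $1$-Lipschitz, with $\|D\Phi\|\le 1$ and an $h$-Lipschitz Jacobian, on a convex set containing this sequence. Then $P_k(\Phi(y))\le P_k(y)+h\sqrt n\,V_\infty V_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $\sum_{j=1}^K2^{j/2}\le4\sqrt n$ in both parts.

(i) By Cauchy--Schwarz, $D(x)\le\sqrt n\,V_1$. For $I=[a,b]\in\mathcal I_j$,
\[
e_Ix=\sum_{a<t<b}\min\{t-a,b-t\}\,(\Delta_{t+1}-\Delta_t).
\]
The squares of the coefficients sum to at most $2^{3j-2}$. Thus $2^{-j}E_j(x)\le\frac122^{j/2}V_2$, and summing over $j$ proves the claim.

(ii) We have $D(\Phi(y))\le D(y)$. For $I=[a,b]\in\mathcal I_j$, a Taylor expansion at $y_m$ gives
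\[
\|e_I\Phi(y)\|\le\|e_Iy\|+\tfrac h2\bigl(\|d_{I^-}y\|^2+\|d_{I^+}y\|^2\bigr).
\]
Since $\|d_{I^\pm}y\|\le2^{j-1}V_\infty$, the last term is at most
\[
h2^{j-2}V_\infty\sum_{a<t\le b}\|\Delta_t\|\le h2^{3j/2-2}V_\infty\Bigl(\sum_{a<t\le b}\|\Delta_t\|^2\Bigr)^{1/2}.
\]
Hence $2^{-j}E_j(\Phi(y))\le2^{-j}E_j(y)+\frac14h2^{j/2}V_\infty V_1$. Sum over $j>k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
Normalize the network as in Appendix~\ref{app:norm}, and put
\[
\bar h=\sum_lh_l,\qquad \Pi=V_1/\sqrt n+2\sqrt n\,V_2+\bar h\sqrt n\,V_\infty V_1 .
\]
It suffices to prove $(\sum_tr_t^2)^{1/2}\le3B_K\Pi$ for the normalized network, since multiplying by $\Lambda_L$ then gives the theorem. All layers are $1$-Lipschitz, so every intermediate sequence has increments of norm at most $\|\Delta_t\|$.

First we bound the regularity of the preactivations. Let $u^l$ be the sequence of inputs to $\sigma_l$. Let $\Pi_l\le\Pi$ be defined like $\Pi$, with $h_0+\dots+h_{l-1}$ in place of $\bar h$. We claim that
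\begin{equation}\label{eq:binom}
P_k(u^l)\le\binom{K-k+l-1}{l-1}\Pi_l\qquad(0\le k\le K,\ 1\le l\le L).
\end{equation}
For $l=1$ this is Lemma~\ref{lem:smooth}. The induction step follows from Lemma~\ref{lem:relu}, Lemma~\ref{lem:smooth}(ii) and the identity
\[
\sum_{j=k}^K\binom{K-j+l-1}{l-1}=\binom{K-k+l}{l}.
\]

Next we propagate the linearization error. At any stage of the network, let $y_t$ be the value computed from $x_t$. Let $\dot y_t$ be the result of applying the Jacobians and formal Jacobians up to that stage, evaluated at $x_t$, to $\Delta_t$. Put $\varrho_t=y_t-y_{t-1}-\dot y_t$. At the input $\varrho_t=0$, and at the output $\varrho_t=r_t$. A layer $\Psi$ changes $\varrho_t$ into
\[
D\Psi(y_t)\varrho_t+\bigl[\Psi(y_t)-\Psi(y_{t-1})-D\Psi(y_t)(y_t-y_{t-1})\bigr].
\]
The first term has norm at most $\|\varrho_t\|$. If $\Psi=\Phi_l$, the bracket has norm at most $\frac12h_l\|\Delta_t\|^2$. If $\Psi=\sigma_l$, a coordinate of the bracket vanishes unless it is rectified and crosses on $[t-1,t]$. In that case its absolute value is $|y_{t-1,i}|\le|y_{t,i}-y_{t-1,i}|$.

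By Minkowski's inequality, Lemma~\ref{lem:cross} and \eqref{eq:binom},
\[
\Bigl(\sum_tr_t^2\Bigr)^{1/2}\le\sum_{l=1}^LX_0(u^l)+\tfrac12\bar hV_\infty V_1
\le2\Pi\sum_{l=1}^L\binom{K+l-1}{l-1}+\tfrac12\Pi\le3B_K\Pi ,
\]
because the sum of binomial coefficients equals $B_K$.
\end{proof}

\section{Proofs in Section \ref{sec:sgdm}}

\subsection{Proof of Theorem \ref{thm:upper}}

The parameters \eqref{eq:par} satisfy
\begin{equation}\label{eq:rel1}
\frac{GB_K}{\sqrt n}\le\kappa\epsilon,\qquad \alpha nG\le\epsilon,\qquad \eta nH\le1,\qquad \eta nG\le\delta .
\end{equation}
Since $\epsilon\le G$ and $n\le Q\le2nG/\epsilon$, they also satisfy
\begin{equation}\label{eq:rel2}
\alpha G^2\le\kappa\epsilon^2,\qquad \eta Q\le2\delta/\epsilon,\qquad N\ge2Q,\qquad\beta\ge\tfrac12 .
\end{equation}

Let $\tau$ be the largest $t\le N$ with $x_0,\dots,x_t\in\X$. The event $\{t\le\tau\}$ is determined by $g_1,\dots,g_{t-1}$. For $t\le\tau$ we have $\|g_t\|\le G$ and $\|m_t\|\le G$. Put
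\[
S=\sum_{t=1}^\tau\|m_{t-1}\|^2 .
\]

\paragraph{Step 1: the linearization error.}
Fix the realized path, and let $T$ be the largest multiple of $n$ that is at most $\tau$. We have $\Delta_t=-\eta m_{t-1}$ and $\Delta_{t+1}-\Delta_t=-\eta\alpha(g_t-m_{t-1})$. So the path up to time $T$ satisfies
\[
V_1\le\eta\sqrt S,\qquad V_2\le2\eta\alpha G\sqrt N,\qquad V_\infty\le\eta G.
\]
For any fixed $\xi$, apply Theorem~\ref{thm:chain} to $f(\cdot,\xi)$. By \eqref{eq:rel1},
\[
\Bigl(\sum_{t\le T}r_t^2\Bigr)^{1/2}\le\frac{3GB_K\eta}{\sqrt n}\bigl(2\sqrt S+4\epsilon\sqrt N\bigr)\le\kappa\eta\epsilon\bigl(6\sqrt S+12\epsilon\sqrt N\bigr).
\]
Cauchy--Schwarz and $2\epsilon\sqrt{NS}\le S+\epsilon^2N$ give $\sum_{t\le T}|r_t|\le\kappa\eta(3S+15\epsilon^2N)$. Fewer than $n$ steps remain up to time $\tau$, and each has $|r_t|\le2\eta G^2$. Together they contribute at most $2G\delta$.

These bounds hold for every $\xi$, so we may average over $\xi$ with the path fixed. We obtain
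\begin{equation}\label{eq:descent}
\eta\sum_{t=1}^\tau\langle\nabla F(x_t),m_{t-1}\rangle\le F^*+2G\delta+\kappa\eta(3S+15\epsilon^2N).
\end{equation}

\paragraph{Step 2: the momentum is small on average.}
Sum the identity
\[
\|m_t\|^2=\beta^2\|m_{t-1}\|^2+2\alpha\beta\langle g_t,m_{t-1}\rangle+\alpha^2\|g_t\|^2
\]
over $t\le\tau$. Since $m_0=0$, the left side sums to at least $S$. Therefore
\begin{equation}\label{eq:energy}
\sum_{t=1}^\tau\langle g_t,m_{t-1}\rangle\ge\frac{1+\beta}{2\beta}S-\frac{\alpha G^2N}{2\beta}\ge S-\kappa\epsilon^2N .
\end{equation}
The sums in \eqref{eq:descent} and \eqref{eq:energy} have the same expectation, because $\mathbf 1\{t\le\tau\}\,m_{t-1}$ is determined before $g_t$ is drawn. By the choice of $N$, it follows that $(1-3\kappa)\E S\le17\kappa\epsilon^2N$. Hence
\begin{equation}\label{eq:S}
\E S\le18\kappa\epsilon^2N .
\end{equation}

\paragraph{Step 3: the certificate.}
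Let $\chi=\mathbf 1\{\tau=N\}$. For $0\le i\le Q$, the index $j+i$ is uniform on $N-Q\ge N/2$ elements of $\{0,\dots,N-1\}$. So \eqref{eq:S} and Jensen's inequality give
\[
\E\bigl[\chi\|m_{j+i}\|\bigr]\le6\sqrt\kappa\,\epsilon .
\]
Summing $\alpha g_t=m_t-m_{t-1}+\alpha m_{t-1}$ over the window yields
\[
\frac1Q\sum_{t=j+1}^{j+Q}g_t=m_{j+Q}-m_j+\frac1Q\sum_{i=0}^{Q-1}m_{j+i}.
\]
The vectors $\mathbf 1\{t\le\tau\}(g_t-\nabla F(x_t))$ are martingale differences with second moments at most $G^2$. Their average over the window has expected norm at most $G/\sqrt Q\le\sqrt\kappa\,\epsilon$. Using \eqref{eq:rel2}, we conclude that
\[
\E\Bigl[\chi\,\Bigl\|\frac1Q\sum_{t=j+1}^{j+Q}\nabla F(x_t)\Bigr\|\Bigr]\le19\sqrt\kappa\,\epsilon,\qquad
\E\Bigl[\chi\sum_{t=j+1}^{j+Q}\|\Delta_t\|\Bigr]\le12\sqrt\kappa\,\delta .
\]
Apply Markov's inequality to both. Outside an event of probability $31\sqrt\kappa<0.05$, either $\tau<N$, or the window has diameter at most $\delta$ and its average gradient has norm at most $\epsilon$. In the second case, the uniform distribution on the window certifies each of its points and their average.

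\paragraph{Step 4: leaving $\X$.}
If $\tau<N$, then $x_{\tau+1}\notin\X$ and $\|x_{\tau+1}-x_0\|\le\eta\sqrt{NS}+\eta G$. By \eqref{eq:S}, the expectation of the right side is at most
\[
\eta N\epsilon\sqrt{18\kappa}+\delta=O\bigl((F^*+G\delta)/\epsilon\bigr).
\]
Markov's inequality gives the last claim of the theorem.

\paragraph{Step 5: the size of $N$.}
By minimality of $K$, we have $n\le2(GB_{K-1}/(\kappa\epsilon))^2$. With $B_{K-1}\le(K+1)^{L-1}$, this gives $K=O_L(\log(2G/\epsilon))$ and then
\[
n=O_L\bigl((G/\epsilon)^2\log^{2L-2}(2G/\epsilon)\bigr).
\]
Substituting into \eqref{eq:par} bounds $N$.

Alternatively, for $0<\theta<1/2$, the binomial theorem gives $B_{K-1}\,2^{-\theta K}(1-2^{-\theta})^{L-1}\le1$. Thus $n^{1-2\theta}\le2(1-2^{-\theta})^{-2L}(G/(\kappa\epsilon))^2$. This is the bound $n\le C_\zeta^L(G/\epsilon)^{2+\zeta}$ with $2+\zeta=2/(1-2\theta)$. \qed

\subsection{Proof of Corollary \ref{cor:mlp}}

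Take $s=s_0+C_0(F^*+1)/\epsilon$ in Proposition~\ref{prop:mlp}, so that $G=(2s)^{L+1}$ and $H=G^2$. Let $\delta'=\min\{\delta,1/G\}$. The operator norm is at most the Frobenius norm, so $\X$ contains $B(x_0,C_0(F^*+G\delta')/\epsilon)$.

Theorem~\ref{thm:upper} then gives a $(\delta',\epsilon)$-stationary point with probability at least $0.9$. Such a point is also $(\delta,\epsilon)$-stationary. The number of steps is $O((F^*+1)\,n\,(G^2+G/\delta)/\epsilon^2)$ with $n\le2^{O(L)}(G/\epsilon)^3$, which has the stated form. \qed

\subsection{Proof of Proposition \ref{prop:random}}

For a Lipschitz function $u$ of one variable, $([u]_+)'=\mathbf 1\{u>0\}\,u'$ almost everywhere. So backpropagation satisfies the fundamental theorem of calculus along lines, and \eqref{eq:exp} gives
\[
\E[F(x_t)-F(x_{t-1})]=-\eta\,\E\langle g_t,m_{t-1}\rangle .
\]
Take $Q=1/\alpha=\lceil G^2/(\kappa\epsilon^2)\rceil$ and $\eta=\delta/(\epsilon Q)$, and define $N$ from $\eta$ as in \eqref{eq:par}. Then \eqref{eq:rel2} holds. Combining the last display with \eqref{eq:energy} gives $\E S\le2\kappa\epsilon^2N$. Step~3 applies unchanged, because each scaling has mean one and is independent of the momentum that it multiplies. \qed

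\section{Proof of Theorem \ref{thm:lower}}

In this appendix all maps $\Phi_l$ are affine, and we say that an $(L,b,0)$-network has \emph{cost} at most $b$. A network can always be made deeper by adding identity layers.

\begin{lemma}\label{lem:closure}
Let $f_1,f_2,\dots$ be finitely many networks of depth $L$ with costs at most $b_1,b_2,\dots>0$.
\begin{enumerate}
\item[(i)] Their sum has depth $L$ and cost at most $\sum_ib_i$. Backpropagation returns $\sum_i\nabla f_i$.
\item[(ii)] The functions $\max\{f_1,f_2\}$ and $\min\{f_1,f_2\}$ have depth $L+1$ and cost at most $3(b_1+b_2)$. Backpropagation returns $\nabla f_i$ for some $f_i$ attaining the value.
\item[(iii)] A convex piecewise linear function on $\RR$, with finitely many pieces and slopes in $[-b,b]$, has depth $1$ and cost at most $3b$. Backpropagation returns its left derivative.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $b=\sum_ib_i$. Normalize the networks and run them in parallel, scaling all states of the $i$th one by $\sqrt{b_i/b}$. Every layer before the readout has norm at most $1$. The readout has norm at most $(\sum_ib_i^2\cdot b/b_i)^{1/2}=b$.

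(ii) The same construction computes the pair $(f_1,f_2)$ at cost $b_1+b_2$. Now use $\max\{f_1,f_2\}=f_1+[f_2-f_1]_+$, whose two linear maps have norms at most $2$ and $\sqrt2$. The minimum is symmetric.

(iii) Write the function as an affine function plus $\sum_iw_i[s-s_i]_+$, where the $s_i$ are its kinks, $w_i>0$ and $\sum_iw_i\le2b$. Then apply (i).
\end{proof}

Multiplying $F,G,\epsilon,F^*$ by a constant and dividing $\eta$ by it does not change the iterates. We therefore assume $G=130$. Put $\gamma=\alpha\eta$. With exact gradients, \eqref{eq:sgdm} becomes
\begin{equation}\label{eq:hb}
x_1=x_0,\qquad x_{t+1}-x_t=\beta(x_t-x_{t-1})-\gamma\nabla F(x_t).
\end{equation}
The proof uses three large absolute constants $R,R_1,R_2$, chosen in this order. After that, $\epsilon$ is assumed small enough in terms of all three. The letter $C$ denotes absolute constants that do not depend on them.

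\paragraph{Small learning rates.}
Suppose $\eta\le R_2\delta\epsilon^2\log^2(1/\epsilon)$. Take $F(x)=\max\{2\epsilon x,-F^*\}$ on $\RR$, with $x_0=0$. A stationary point must satisfy $x\le-F^*/(2\epsilon)+\delta\le-F^*/(4\epsilon)$. Each step has length at most $2\eta\epsilon$. So at least $F^*/(8\eta\epsilon^2)$ steps are needed, which proves the theorem in this case.

\medskip
From now on let $\eta>R_2\delta\epsilon^2\log^2(1/\epsilon)$. We construct a network on which no iterate is ever stationary.

\paragraph{Step 1: the orbit.}
Let $\rho=\max\{\delta,\gamma\}$. Since $\eta\ge\gamma$ and $\epsilon$ is small,
\begin{equation}\label{eq:eta}
\eta\ge R_2\,\rho\,\epsilon^2\log^2(1/\epsilon).
\end{equation}
Let $r_0=R\rho$ and $v_*=4R\min\{\eta\epsilon,\sqrt{\gamma\rho\epsilon}\}$. Choose $\nu_0\in2\pi\cdot2^{\ZZ}$ so that $v:=r_0\nu_0\in[v_*,2v_*)$. In particular,
\begin{equation}\label{eq:v}
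v/\eta\le8R\epsilon,\qquad v^2/\gamma\le64R^2\rho\epsilon,\qquad v\le8R\rho\sqrt\epsilon .
\end{equation}
Let $M$ be the least power of two that is at least $\max\{4,R_1v/\gamma\}$. Define the integer $J$ by $2^J\nu_0=2\pi/M$, that is, $2^J=2\pi R\rho/(Mv)$.

By \eqref{eq:v}, we have $Mv\le\max\{4v,2R_1v^2/\gamma\}\le\rho$. By $\eta\ge\gamma$ and \eqref{eq:eta}, we also have $Mv\ge v^2/\gamma\ge\min\{\eta\epsilon^2,\rho\epsilon\}\ge\rho\epsilon^4$. Hence, for small $\epsilon$,
\begin{equation}\label{eq:J}
2\le J+1\le C\log(1/\epsilon).
\end{equation}

For $0\le j\le J$, put $\nu_j=2^j\nu_0\le\pi/2$ and $r_j=2^{-j}r_0$, so that $r_j\nu_j=v$. Define the periodic orbit
\[
z(t)=(r_je^{\ii\nu_jt})_{j=0}^J\in\CC^{J+1},\qquad t\in\ZZ .
\]
By direct substitution, $z(t)$ satisfies the recurrence in \eqref{eq:hb} if the $j$th component of the gradient at $z(t)$ is
\begin{equation}\label{eq:need}
(a_j-\ii b_j)e^{\ii\nu_jt},\qquad a_j=\frac{(1+\beta)(1-\cos\nu_j)\,r_j}{\gamma},\qquad b_j=\frac{r_j\sin\nu_j}{\eta}.
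\end{equation}
We have $0<a_j\le v\nu_j/\gamma$ and $0<b_j\le v/\eta$. We also have $a_0\ge v^2/(4\gamma r_0)$ and $b_0\ge v/(2\eta)$. Whichever term attains the minimum in $v_*$, it follows that
\begin{equation}\label{eq:big}
a_0+b_0\ge2R\epsilon .
\end{equation}

\paragraph{Step 2: a function with these gradients.}
For $p,q\in\CC$, let
\[
\varphi(p)=\tfrac12(|p|^2-1),\qquad \psi(p,q)=\operatorname{Im}(\bar p^2q)=|p|^2|q|\sin(\arg q-2\arg p).
\]
At $(p,q)=(e^{\ii\theta},e^{2\ii\theta})$ both functions vanish, and $\nabla\varphi=p$, $\nabla_p\psi=-2\ii p$, $\nabla_q\psi=\ii q$.

Let $c_j=b_0+\dots+b_j$ and $\omega=\pi/M$. Let $a_j'=a_j$ for $j<J$, and $a_J'=a_J-c_J\tan\frac\omega2$. Define
\[
U(z)=\sum_{j=0}^Ja_j'r_j\,\varphi\Bigl(\frac{z_j}{r_j}\Bigr)
+\sum_{j=0}^{J-1}c_jr_{j+1}\,\psi\Bigl(\frac{z_j}{r_j},\frac{z_{j+1}}{r_{j+1}}\Bigr)
+\frac{c_J}{\cos\frac\omega2}\Bigl(Z_M(z_J)-r_J\sin\frac\omega2\Bigr).
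\]
Since $\nu_Jt\in2\omega\ZZ$, we have $U(z(t))=0$.

On the orbit, the $j$th term of the second sum contributes $-\ii c_je^{\ii\nu_jt}$ to component $j$ of the gradient, and $\ii c_je^{\ii\nu_{j+1}t}$ to component $j+1$. By Lemma~\ref{lem:saw}, the last term contributes $c_J(\tan\frac\omega2-\ii)e^{\ii\nu_Jt}$ to component $J$. With $c_{-1}=0$ we have $c_j-c_{j-1}=b_j$, so the gradient of $U$ on the orbit is \eqref{eq:need}.

\paragraph{Step 3: conversion to a network.}
A homogeneous cubic is a linear combination of cubes of linear forms, and $s^3=[s]_+^3-[-s]_+^3$. So, up to additive constants, $\varphi$ and $\psi$ are fixed finite linear combinations of convex $C^1$ functions of real linear forms.

Fix an interval that contains the values of these forms on $\{|p|,|q|\le2\}$. Choose a fine finite grid in this interval that includes every value the forms take on the orbit. This is possible because the orbit is periodic. Replace each convex function by the maximum of its tangent lines at the grid points, and call the results $\tilde\varphi$ and $\tilde\psi$. They have three properties.
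\begin{itemize}
\item By Lemma~\ref{lem:closure}, they are networks of depth $1$ and cost at most $C$, however fine the grid.
\item Their values and gradients on the orbit equal those of $\varphi$ and $\psi$. Indeed, a $C^1$ convex function has only one supporting line at a grid point, so the maximum coincides with that line nearby.
\item If the grid is fine enough, their backpropagated gradients are within $1/R$ of $\nabla\varphi$ and $\nabla\psi$ on $\{|p|,|q|\le2\}$.
\end{itemize}

Define $\tilde U$ like $U$, using $\tilde\varphi$ and $\tilde\psi$. It is a network of depth $2$. It vanishes on the orbit and has the gradients \eqref{eq:need} there. By Lemmas~\ref{lem:saw} and~\ref{lem:closure}, its cost is at most
\begin{equation}\label{eq:cost}
C\Bigl(\sum_ja_j+\sum_jc_j+c_J\sqrt M\Bigr)\le C\Bigl(\frac{v}{\gamma M}+(J+1)^2\frac v\eta+(J+1)\frac v\eta\sqrt M\Bigr).
\end{equation}
The first term on the right is at most $C/R_1$. The second tends to zero with $\epsilon$, by \eqref{eq:v} and \eqref{eq:J}. For the third, \eqref{eq:v} and \eqref{eq:eta} give
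\[
\frac{v^2M}{\eta^2}\le\frac{4v^2}{\eta^2}+\frac{2R_1}{\eta}\cdot\frac v\eta\cdot\frac{v^2}\gamma
\le CR^2\epsilon^2+\frac{CR_1R^3}{R_2\log^2(1/\epsilon)} .
\]
Take $R_1$ large, then $R_2$ large, then $\epsilon$ small. By \eqref{eq:J}, the cost \eqref{eq:cost} is then at most $1$. In particular, $\tilde U$ is $1$-Lipschitz.

Because $J\ge1$, the variable $z_0$ appears only in the terms $a_0r_0\tilde\varphi$ and $b_0r_1\tilde\psi$. If $\|z-z(t)\|\le3\delta$, their arguments are within $6/R$ of the values at $z(t)$. So $\nabla_{z_0}\tilde U(z)$ is within $C(a_0+b_0)/R$ of $(a_0-\ii b_0)e^{\ii\nu_0t}$. We fix $R\ge6$ large enough that, by \eqref{eq:big},
\begin{equation}\label{eq:dir}
\Bigl\langle\nabla_{z_0}\tilde U(z),\ \frac{1-\ii}{\sqrt2}\,e^{\ii\nu_0t}\Bigr\rangle\ge\frac{a_0+b_0}2\ge6\epsilon
\qquad\text{whenever }\|z-z(t)\|\le3\delta .
\end{equation}

\paragraph{Step 4: starting from zero momentum.}
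We add a real coordinate $w$, and a ramp that launches the iterate onto the orbit. Let $\Delta=z(0)-z(-1)$. Then $\|\Delta\|\le v\sqrt{J+1}$. For small $\epsilon$, \eqref{eq:v} and \eqref{eq:J} give
\[
\|\Delta\|\le\eta/2,\qquad\|\Delta\|^2\le\gamma\rho/2 .
\]
Put $\eta_i=\eta(1-\beta^i)$, and let $k\ge1$ be the least integer with $\eta_k\ge\|\Delta\|$. Define
\[
g=(-\Delta/\eta_k,\,1),\qquad s_i=\sum_{i'=i+1}^k\eta_{i'},\qquad y_i=(z(0),0)+s_ig\qquad(0\le i\le k).
\]
We have $1\le\|g\|^2\le2$. If SGDM starts at $y_0$ and sees the constant gradient $g$, it visits $y_0,y_1,\dots,y_k$. The $z$-parts of $y_{k-1}$ and $y_k$ are $z(-1)$ and $z(0)$.

We claim that
\begin{equation}\label{eq:ramp}
s_0-s_{k-1}\le\delta .
\end{equation}
This is trivial if $k=1$. If $\rho=\gamma$, then $\|\Delta\|\le\gamma=\eta_1$, so $k=1$. It remains to consider $\rho=\delta$ and $k\ge2$. Then $\eta_{k-1}<\|\Delta\|\le\eta/2$ implies $\beta^{k-1}>1/2$, and hence $\eta_{k-1}\ge\gamma(k-1)/2$. Thus $s_0-s_{k-1}\le(k-1)\|\Delta\|\le2\|\Delta\|^2/\gamma\le\delta$.

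Fix $0<\iota\le\min\{\delta,s_{k-1}\}$. For $x=(z,w)$, set
\[
\ell_1(x)=\langle g,x-y_{k-1}\rangle+\iota,\qquad \ell_2(x)=3(w-s_{k-1})+2\iota,
\]
and
\[
F(x)=\max\bigl\{\tilde U(z),\ \max\{\min\{\ell_1(x),\ell_2(x)\},\,-7\delta\}\bigr\},\qquad x_0=y_0 .
\]
By Lemma~\ref{lem:closure}, the minimum has depth $1$ and cost less than $14$. The inner maximum has depth $2$ and cost at most $42$. So $F$ has depth $3$ and cost at most $129\le G$. As a function, $F$ is $3$-Lipschitz, and its domain has dimension $2J+3$.

For $i<k$, the $z$-part of $y_i$ is within $s_i-s_{k-1}$ of $z(-1)$, where $\tilde U$ vanishes. Therefore, at $y_i$,
\[
\tilde U\le s_i-s_{k-1}<\|g\|^2(s_i-s_{k-1})+\iota=\ell_1<\ell_2 .
\]
So $F=\ell_1>0$ near $y_0,\dots,y_{k-1}$, and SGDM does reach $y_k$.

At a point $(z(t),w)$ with $w\le0$, we have $\ell_2<0=\tilde U$, so $F=\tilde U$ nearby. The $w$-component of the velocity is nonpositive on arrival at $y_k$, and it is afterwards only multiplied by $\beta$. By induction and \eqref{eq:need}, the later iterates are $(z(t),w_t)$ with $w_t\le0$, for $t=0,1,\dots$.

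Finally, \eqref{eq:ramp} gives $F(x_0)\le2\delta+\iota\le3\delta$. Hence $F(x_0)-\inf F\le10\delta\le F^*$.

\paragraph{Step 5: no iterate is stationary.}
Let $x$ be an iterate. Then $F(x)\ge0$, and by \eqref{eq:ramp} the $z$-part of $x$ is within $\delta$ of some $z(t)$. On $B(x,2\delta)$ we have $F\ge-6\delta$, so the constant branch is inactive. At every point of this ball, backpropagation therefore returns one of $(\nabla\tilde U,0)$, $g$ and $(0,3)$.

Let $u$ be the vector with $z_0$-component $\frac{1-\ii}{\sqrt2}e^{\ii\nu_0t}$, $w$-component $2$, and all other components zero. Its inner products with the three candidates are at least $6\epsilon$ by \eqref{eq:dir}, at least $2-1=1$, and exactly $6$. Since $\|u\|=\sqrt5$ and $\epsilon$ is small, every convex combination of backpropagated gradients in $B(x,2\delta)$ has norm at least $6\epsilon/\sqrt5>\epsilon$.

The function $F$ is piecewise linear, and backpropagation returns its true gradient on a dense open set. Every Clarke subgradient in $B(x,\delta)$ is thus a convex combination of backpropagated gradients in $B(x,2\delta)$. So $x$ is not $(\delta,\epsilon)$-stationary under either convention. \qed

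\end{document}
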